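# Individualization and Refinement Beyond 1-WL with One Extra Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

GNN-IR, introduced by Dupty and Lee, is a graph neural network (GNN) that individualizes $k$ selected vertices, refines each resulting branch, and merges the branches. Their main theorem says that it is strictly more expressive than message passing GNNs, whose power is bounded by the 1-dimensional Weisfeiler–Leman test (1-WL). The original proof tracks automorphism orbits and colorings through the merge. We give a shorter proof that needs neither. We append one coordinate to an arbitrary GNN and use it to compute a bit that does not depend on the individualized vertex. All branches then coincide, so the merge is trivial. The proof covers every width, number of steps and selection rule, and uses no external theorem. The resulting model is also permutation invariant on all graphs.

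## 1 Introduction

Message passing GNNs cannot distinguish more graphs than 1-WL (Xu et al. 2019; Morris et al. 2019). Isomorphism solvers get past this limit by *individualization and refinement* (IR): they give one vertex a new color and refine again (McKay and Piperno 2014). Dupty and Lee (2022) turned this procedure into the neural model GNN-IR. Their Proposition 1 states that, with universal set approximators as components, GNN-IR distinguishes all graphs that a GNN distinguishes, and also some that no GNN does.

The difficulty is that GNN-IR individualizes only $k$ vertices, possibly chosen among ties, and then merges the branches vertex by vertex. The original proof handles this with four ingredients:

- a theorem relating the colors of graphs identified by 1-WL to automorphism orbits;
- a lemma carrying orbit partitions through an IR step;
- a lemma on merging disjoint sets of colorings;
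- the refinements of two example graphs, from each of two vertex classes.

In this paper we replace all four by one count. Put a zero at any vertex and let it spread along edges. It eventually covers the graph exactly when the graph is connected, *wherever it started*. If each branch keeps only this answer, all branches are equal, and neither the selection nor the merge matters. A degree test makes the idea work with as few as two rounds of message passing.

## 2 Related Work

Short separations from 1-WL are known for networks that mark every vertex in turn (You et al. 2021; Papp and Wattenhofer 2022; Soeteman and ten Cate 2025). These networks make no selection, so their invariance is automatic. Closer to our setting, Bevilacqua et al. (2024) observe that one marked vertex suffices for circulant skip link graphs, whose marked copies are all isomorphic. Transferring that argument to GNN-IR still requires encoding the colorings injectively and showing that they survive the merge. It also gives no invariance on other graphs. We know of no proof for GNN-IR itself besides the original one.

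Several of our ingredients are known. The six-cycle and the pair of triangles are the standard example against 1-WL. Flooding from a root is the textbook connectivity test, and Zhang et al. (2023) show that a propagated mark encodes distance. Breaking symmetry internally while returning a choice-independent answer has been studied for GNNs with unique node identifiers (Bechler-Speicher et al. 2025; Soeteman et al. 2026). Our contribution is to do this with a single mark inside each branch, before the merge.

## 3 Preliminaries

Graphs are finite, simple and nonempty. A graph $G$ has $n$ vertices and a feature matrix $X$, which holds a fixed constant when $G$ has no attributes. We write $N(v)$ for the neighbors of $v$, $C_n$ for the $n$-cycle, and $2C_3$ for two disjoint triangles.

### 3.1 Message passing

A *GNN* $F$ applies $d$ layers of the form

$$h_v\leftarrow U_t\big(h_v,\{\!\{h_u:u\in N(v)\}\!\}\big),\qquad t=1,\dots,d.$$

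A readout $\rho$ is then applied to the multiset of embeddings. Injective layers give $d$ rounds of 1-WL. By padding with zero coordinates and an identity layer, we may assume that $F$ preserves the embedding dimension and that $d\ge2$.

### 3.2 Individualization and refinement

We recall Algorithm 1 of Dupty and Lee (2022), with the readout used in their proof. The model consists of a GNN, two maps $\psi$ and $f$, and three multiset functions $P$, $M$ and $R$.

The GNN first produces an embedding matrix $\mathbf H^0$. In step $l=1,\dots,L$, a selector picks up to $k$ vertices, at least one. Each picked vertex $i$ starts a *branch*, which processes its own copy of $\mathbf H^{l-1}$:

1. **Individualize:** set $h_i\leftarrow h_i\odot\psi(h_i)$, where $\odot$ is the coordinatewise product.
2. **Refine:** apply the GNN.
3. **Pool:** compute $s=P(\{\!\{h_v\}\!\}_v)$ and set $h_v\leftarrow f(h_v,s)$ for every $v$.

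Row $v$ of $\mathbf H^l$ is obtained by applying the merge $M$ to the embeddings of $v$ in all branches. The output is $\big(R(\mathbf H^0),\dots,R(\mathbf H^L)\big)$, where $R$ acts on the multiset of rows.

A *run* is an execution with an arbitrary nonempty selection in each step. The model *distinguishes* $G$ and $G'$ if no run on $G$ has the same output as a run on $G'$. It is *permutation invariant* if all runs on isomorphic graphs have the same output. Results in these terms hold for every width $k$, selector and tie-breaking rule.

## 4 Proposed Method

Fix a GNN $F$ with readout $\rho$. Our embeddings have the form $h_v=(y_v,x_v)$, where $y_v$ is an embedding for $F$ and $x_v\in\{0,1,2\}$ is one new coordinate.

### 4.1 Initialization and individualization

Start from $y=X$ and $x\equiv1$. Let $\psi$ be the constant vector $(1,\dots,1,0)$. Individualizing $i$ then sets $x_i=0$ and changes nothing else.

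### 4.2 Refinement and aggregation

One GNN serves for both initialization and refinement. It applies $F$ to $y$, and each of its $d$ layers updates $x$ by

$$
x_v\leftarrow
\begin{cases}
\min\{x_u: u\in N(v)\cup\{v\}\} & \text{if } \deg v=2,\\
2 & \text{otherwise.}
\end{cases}
\tag{1}
$$

The pool is $s=\sum_v x_v$. The map $f$ keeps $y_v$ and overwrites $x_v$ with $0$ if $s\le1$, and with $1$ if $s\ge2$. The merge $M$ is the coordinatewise maximum, and $R(y,x)=(\rho(y),\max_v x_v)$.

### 4.3 On realizing the maps

A vertex can obtain $\deg v$ and $z_v=\sum_{u\in N(v)}\max(0,1-x_u)$ by summing messages. Vertices of degree two only ever hold $0$ or $1$, so (1) equals

$$x_v\leftarrow\max\big\{x_v-z_v,\ 2\min(1,|\deg v-2|)\big\}.$$

The value written by $f$ is $\min(1,\max(0,s-1))$. Everything added to $F$ is therefore computed exactly by sum and max pooling and ReLU networks of constant size.

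Components that only approximate these maps also suffice to distinguish any given pair below. The pair has finitely many runs, and neural components are continuous, so small enough errors keep distinct outputs distinct.

## 5 Analysis

Define

$$
b(G)=\begin{cases}0&\text{if $G$ is a cycle with at most $2d+2$ vertices},\\ 1&\text{otherwise.}\end{cases}
$$

**Permutation invariance:** The state after each step has a closed form in which the selected vertices do not appear. Here $F^{j}$ denotes $j$ applications of $F$.

**Lemma 1.** *In every run on $G$ and for every $l\ge1$, the matrix $\mathbf H^l$ has $y=F^{l+1}(X)$ and $x\equiv b(G)$.*

*Proof:* See Appendix A.1.

**Expressive power:** Parts (i) and (ii) of the next statement are the theorem of Dupty and Lee. Part (iii) is additional.

**Proposition 1.** *For every GNN $F$ with readout $\rho$, all $k,L\ge1$ and every selector, the GNN-IR model of Section 4*

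*(i) distinguishes every pair of graphs that $(F,\rho)$ distinguishes;*

*(ii) distinguishes $C_6$ and $2C_3$, which neither 1-WL nor any GNN distinguishes;*

*(iii) is permutation invariant on all graphs.*

*Proof sketch.* The output contains both $\rho(F(X))$ and $b(G)$, and by Lemma 1 it is independent of the selections. Appendix A.1 gives the full proof.

The universality hypothesis can also be read as saying that the components are injective, which is how the original proof uses it. Since we allow arbitrary selections, this reading follows too.

**Corollary 1.** *Consider any GNN-IR model with $d\ge2$ and $L\ge 1$. Suppose that, on the arguments that occur, its GNN layers and the maps $P,f,M,R$ are injective and $h\odot\psi(h)\ne h$. Then it distinguishes every pair that some $d$-layer GNN distinguishes, and also $C_6$ and $2C_3$.*

Injective models need not be permutation invariant, even on graphs identified by 1-WL. Appendix A.2 gives an example.

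**Runtime analysis:** On a graph with $m$ edges, the new coordinate adds $O(d(n+m))$ operations per branch.

## 6 Conclusion

GNN-IR exceeds 1-WL because one marked vertex lets message passing test connectivity. The answer does not depend on the mark, so it passes unchanged through any selection and the merge. This proves the theorem without orbits or injective encodings, and with a model that is exactly invariant. Like the original result, it concerns what the architecture can express and not what training finds.

## References

Bechler-Speicher, M.; Eliasof, M.; Schönlieb, C.-B.; Gilad-Bachrach, R.; and Globerson, A. 2025. Towards invariance to node identifiers in graph neural networks. arXiv:2502.13660.

Bevilacqua, B.; Eliasof, M.; Meirom, E.; Ribeiro, B.; and Maron, H. 2024. Efficient subgraph GNNs by learning effective selection policies. In *ICLR*. arXiv:2310.20082.

Dupty, M. H.; and Lee, W. S. 2022. Graph representation learning with individualization and refinement. arXiv:2203.09141.

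McKay, B. D.; and Piperno, A. 2014. Practical graph isomorphism, II. *Journal of Symbolic Computation*, 60: 94–112.

Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 4602–4609.

Papp, P. A.; and Wattenhofer, R. 2022. A theoretical comparison of graph neural network extensions. arXiv:2201.12884.

Soeteman, A.; Benedikt, M.; Grohe, M.; and ten Cate, B. 2026. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882.

Soeteman, A.; and ten Cate, B. 2025. Logical expressiveness of graph neural networks with hierarchical node individualization. In *NeurIPS*. arXiv:2506.13911.

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? In *ICLR*. arXiv:1810.00826.

You, J.; Gomes-Selman, J.; Ying, R.; and Leskovec, J. 2021. Identity-aware graph neural networks. In *AAAI*. arXiv:2101.10320.

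Zhang, B.; Feng, G.; Du, Y.; He, D.; and Wang, L. 2023. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. arXiv:2302.07090.

## A Appendix

### A.1 Proofs

**Permutation invariance:**

*Proof of Lemma 1.* Every branch changes $y$ only by applying $F$, and the maximum of equal vectors is that vector. So it suffices to show that every branch ends with $x\equiv b(G)$.

If some vertex has degree other than two, it holds $2$ after every refinement. Hence $s\ge2$, and every branch writes $1=b(G)$.

Otherwise $G$ is a disjoint union of cycles, and the first step starts from $x\equiv1$. In the branch of $i$, each layer of (1) spreads the zero by one edge. Thus $s$ counts the vertices not within distance $d$ of $i$:

$$s\ge3\ \text{ if $G$ is disconnected},\qquad s=\max(0,\,n-2d-1)\ \text{ if } G=C_n.$$

In both cases the branch writes $b(G)$. If $b(G)=1$, the next step starts from $x\equiv1$ again and the same count applies. If $b(G)=0$, then $x\equiv0$ and $s=0$ from then on. ∎

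**Expressive power:**

*Proof of Proposition 1.* (i) In every run, the first component of $R(\mathbf H^0)$ is $\rho(F(X))$.

(ii) By Lemma 1, the last entry of $R(\mathbf H^1)$ is $b(G)$ in every run. We have $b(2C_3)=1$, while $b(C_6)=0$ because $6\le2d+2$. On the other hand, both graphs have six vertices, all of degree two and with the same feature. By induction on the layers, any GNN, including 1-WL, gives all twelve vertices the same embedding. Its readouts on the two graphs therefore agree.

(iii) The matrix $\mathbf H^0$ is computed by a GNN without any selection, so $R(\mathbf H^0)$ is an isomorphism invariant. For $l\ge1$, Lemma 1 gives $R(\mathbf H^l)=\big(\rho(F^{l+1}(X)),b(G)\big)$, which is also an isomorphism invariant. ∎

*Proof of Corollary 1.* The value of an injective map determines its argument, and hence the value of any other map on that argument. By induction on the layers, each row of $\mathbf H^0$ determines the embedding that any given $d$-layer GNN assigns to the same vertex. So $R(\mathbf H^0)$ determines the output of that GNN, which proves the first claim.

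On $C_6$ and $2C_3$, all twelve rows of $\mathbf H^0$ equal one vector $c$. Take any run on either graph, and run the model of Section 4 beside it with the same $d$ and the same selections. After the first individualization, $x_v=1$ if $h_v=c$, and $x_v=0$ otherwise. Thus $h_v$ determines $x_v$, by a rule common to both graphs and all runs. By injectivity, each later value likewise determines its counterpart in the computation of $x$, through the GNN layers, $P$, $f$, $M$ and $R$. Hence $R(\mathbf H^1)$ determines $b(G)$, which differs on the two graphs. ∎

### A.2 On the invariance claim in the original proof

The original proof asserts that GNN-IR is permutation invariant, at any width, on graphs identified by 1-WL. This fails for the injective models of Corollary 1. Soeteman and ten Cate (2025) have already remarked that GNN-IR gives up invariance in general.

Take $k=2$ and $G=C_4$. This is the only 2-regular graph on four vertices, so 1-WL identifies it, and its vertices form a single orbit. All four selection scores are equal. If ties are broken by vertex number, the selected vertices are adjacent under one numbering and opposite under another.

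In the branch of $i$, the embedding of $v$ depends only on the distance from $i$ to $v$, by symmetry. It also determines that distance, by injectivity. The merged rows therefore encode the multisets

$$\{0,1\},\{0,1\},\{1,2\},\{1,2\}\qquad\text{or}\qquad\{0,2\},\{0,2\},\{1,1\},\{1,1\},$$

respectively, and the two outputs differ. The theorem of Dupty and Lee still holds, by Proposition 1 and Corollary 1, neither of which uses this assertion.
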